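\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bfX}{{\bf X}}
\newcommand{\what}{\widehat}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Sharp Bayesian Bandwidth Selection for High-dimensional Banded Precision Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lee and Lin showed that a posterior distribution can recover the bandwidth of a $p\times p$ precision matrix from $n$ Gaussian observations, under an eigenvalue condition and a beta-min condition. We remove the first condition and replace the second by a sharp one. The signal is the average of $-\log(1-\rho^2)$ over the partial correlations $\rho$ on the outermost band. If the bandwidth is at most $K$ and $N=\min(K,n-K,p-K)$ diverges, the critical signal is $2(n-K)^{-1}\{\log N/(p-K)\}^{1/2}$. We find the limit of the minimax error probability throughout the critical window, and attain it by a closed-form posterior under an empirical prior. When the signal depends on the bandwidth, a Kraft-type summability condition is sufficient for consistency. It is also necessary under a mild side condition, which holds whenever $K/n$ is bounded away from one. The sample size may stay bounded, and no signal suffices once $K\ge n$. The lower bounds rest on a finite-sample inequality by which each inner band costs one observation.
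\end{abstract}

Key words: Precision matrix; Bandwidth selection; Cholesky factor; Minimax risk; Sharp threshold.

\section{Introduction}

For ordered Gaussian variables, the bandwidth of the precision matrix is the number of predecessors on which each variable directly depends. It has to be chosen before a banded estimator such as that of \cite{bickel} can be computed. This paper asks how weak the dependence can be, and how large the bandwidth, before a correct choice becomes impossible.

\cite{an} tested a given band by pooling its $t$ statistics, which are independent under the null hypothesis, and selected the bandwidth by multiple testing. They allowed bandwidths up to $n-4$. Squared partial correlations of order $1/(n\sqrt p)$ already appear in their power analysis of a single test. \cite{cheng} gave a test that does not rely on normality, and \cite{zhu} obtained a consistent selector for covariance and precision matrices.

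The closest work to ours is \cite{leelin}, whose Theorem 3.1 states that the posterior mass of the true bandwidth $k_0$ tends to one. That theorem requires the condition number to be $o(n/\log p)$ and $k_0$ to be less than $n/5$. It also requires the squared entries of the Cholesky factor within the band to exceed a multiple of the condition number divided by $n$. The harder problems of recovering row-specific bandwidths \citep{yu,lance} or a general support \citep{leeleelin} have been treated under eigenvalue conditions, with squared entries at least of order $\log p/n$. These results give sufficient conditions, and do not locate the boundary of consistent selection for a common bandwidth.

We make three contributions. First, we construct a posterior whose error probability can be evaluated asymptotically, without any assumption on the eigenvalues or on the inner bands (Theorem \ref{thm:post}). Second, we prove that in the worst case each inner band costs every procedure one observation (Theorem \ref{thm:red}). Hence $n-1$ is the largest bandwidth that can be recovered uniformly (Corollary \ref{cor:imp}). Third, we show that the posterior is optimal. We characterize the signal conditions under which consistent selection is possible (Theorem \ref{thm:iff}) and compute the limiting minimax error probability (Theorem \ref{thm:sharp}). Even for well-conditioned matrices, the squared signal required by \cite{leelin} is reduced by a factor of order at least $(p/\log p)^{1/2}$.

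Several tools are borrowed. The conditional prior for the Cholesky factor is that of \cite{leelin}, who built on \cite{martin}. Independence along a null band was used by \cite{an}. Our cutoffs have the form of the chi-square bound of \cite{laurent}, with summable weights as in \cite{barron}. Mixtures over random signs are standard in minimax testing \citep{ingster}, and the counting step in Lemma \ref{lem:block} is the converse argument of \cite{verdu}. Masking nuisance parameters by a diffuse prior is the idea behind the Hunt--Stein theorem \citep{lehmann}. A normal limit for a minimax risk, similar in form to ours, was found by \cite{abraham} in multiple testing.

Section \ref{sec:prelim} sets up the model, the prior and the conditions. Section \ref{sec:main} states the results and Section \ref{sec:disc} discusses their scope. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

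\subsection{Notations}

We write $a\wedge b=\min(a,b)$ and $a_+=\max(a,0)$, and $\|\cdot\|$ is the Euclidean norm. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\psi$ is the digamma function. The letter $C$ denotes universal constants. Limits are taken along a sequence of problems whose index is suppressed. Everything not declared fixed may vary along it, and $n$ need not diverge. Put $R=(n\wedge p)-1$ and, for $1\le l\le R$,
\[
n_l=n-l-\tfrac12,\qquad p_l=p-l,\qquad M_l=(n\wedge p)-l,\qquad N_l=l\wedge M_l .
\]

\subsection{Gaussian Models}

The rows of the data matrix $\bfX_n\in\bbR^{n\times p}$ are independent $N_p(0,\Omega^{-1})$ vectors, and its columns are $\tilde X_1,\dots,\tilde X_p$. The bandwidth $k(\Omega)$ is the largest $|i-j|$ with $\Omega_{ij}\ne0$. It equals the bandwidth of $A$ in the modified Cholesky decomposition $\Omega=(I_p-A)^TD^{-1}(I_p-A)$, where $A=(a_{jl})$ is strictly lower triangular and $D=\mathrm{diag}(d_j)$.

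Let $d_j^{(l)}$ be the conditional variance of the $j$th variable given its $l\wedge(j-1)$ nearest predecessors. If $k=k(\Omega)\ge1$, we define the \emph{signal} by
\begin{equation}\label{signal}
\Delta(\Omega)=\sum_{j=k+1}^p\log\frac{d_j^{(k-1)}}{d_j^{(k)}}
=-\sum_{j=k+1}^p\log(1-\rho_j^2)=\sum_{j=k+1}^p\log(1+\theta_j^2).
\end{equation}
Here $\rho_j$ is the partial correlation of variables $j-k$ and $j$ given those between them, $\sigma_j^2$ is the conditional variance of variable $j-k$ given the same variables, and $\theta_j^2=a_{j,j-k}^2\sigma_j^2/d_j$. The signal is twice the Kullback--Leibler divergence from $N_p(0,\Omega^{-1})$ to the nearest Gaussian law of smaller bandwidth. For $k\le R$, its standardized version is
\[
\mu(\Omega)=n_k\Delta(\Omega)/\sqrt{2p_k}.
\]
For the true matrix $\Omega_0$ we write $k_0=k(\Omega_0)$ and $\mu_0=\mu(\Omega_0)$, and $\bbE_0$ is the corresponding expectation.

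\subsection{Prior Distribution}

Let $\bfX_{j(k)}$ consist of the $k_j=k\wedge(j-1)$ columns preceding $\tilde X_j$. Let $\what a_j^{(k)}$ and $n\what d_j^{(k)}$ be the coefficient vector and the residual sum of squares in the least squares regression of $\tilde X_j$ on $\bfX_{j(k)}$. Given $k\in\{0,\dots,R\}$, the rows are a priori independent, and the free entries $a_j^{(k)}$ of the $j$th row of $A$ and the variance $d_j$ have the prior
\begin{equation}\label{prior1}
a_j^{(k)}\mid d_j,k\sim N_{k_j}\Big(\what a_j^{(k)},\ \frac{d_j}{\gamma}\big(\bfX_{j(k)}^T\bfX_{j(k)}\big)^{-1}\Big),\qquad \pi(d_j)\propto d_j^{-1},
\end{equation}
for any $\gamma>0$. This is the prior of \cite{leelin} without their power adjustment of $\pi(d_j)$. The marginal likelihood of $k$ is proportional to $\prod_j(1+1/\gamma)^{-k_j/2}(\what d_j^{(k)})^{-n/2}$, and hence to
\[
\prod_{l=1}^k(1+1/\gamma)^{-p_l/2}e^{n\what\Delta_l/2},\qquad\text{where}\quad
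\what\Delta_l=\sum_{j=l+1}^p\log\big(\what d_j^{(l-1)}/\what d_j^{(l)}\big).
\]

The new ingredient is the prior on $k$. For positive numbers $t_1,\dots,t_R$, let
\[
\nu_l=\psi\Big(\frac{n-l+1}2\Big)-\psi\Big(\frac{n-l}2\Big),\qquad
c_l=p_l\nu_l+\frac{t_l\sqrt{2p_l}+t_l^2}{n_l},\qquad B_l=e^{n(\what\Delta_l-c_l)/2},
\]
and set
\begin{equation}\label{prior2}
\pi(k)\propto\prod_{l=1}^k(1+1/\gamma)^{p_l/2}e^{-nc_l/2}\times\prod_{l=1}^{k-1}(1+B_l^{-1}),\qquad k=0,\dots,R.
\end{equation}
The first product charges each band slightly more than the fit it achieves by chance. The second product depends on the data, as \eqref{prior1} does. It cancels the charge for inner bands that appear empty, so that a weak outermost band does not have to pay for them.

The posterior weight is $1$ at $k=0$ and $B_k\prod_{l<k}(1+B_l)$ at $k\ge1$. These weights add up to $\prod_{l\le R}(1+B_l)$. Therefore
\begin{equation}\label{post}
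\pi(k\mid\bfX_n)=\frac{B_k}{1+B_k}\prod_{l=k+1}^R\frac1{1+B_l},
\end{equation}
where the first factor is read as $1$ when $k=0$.

\subsection{Assumptions}

A \emph{signal profile} is a vector $\delta=(\delta_1,\dots,\delta_K)$ of nonnegative numbers, with $1\le K\le p-1$. It defines the class of positive definite matrices
\[
\calU_p(\delta)=\{\Omega:k(\Omega)=0\}\cup\{\Omega:1\le k(\Omega)\le K,\ \Delta(\Omega)>\delta_{k(\Omega)}\}
\]
and the minimax error probability
\[
\calE_{n,p}(\delta)=\inf_{\what k}\sup_{\Omega\in\calU_p(\delta)}\bbP_\Omega\{\what k\ne k(\Omega)\}.
\]
The infimum includes randomized rules. A draw from any posterior is such a rule, with error probability $\bbE_0[\pi(k\ne k_0\mid\bfX_n)]$. When $K\le R$, put $\mu_k=n_k\delta_k/\sqrt{2p_k}$ for $1\le k\le K$. We use the following conditions.

\medskip
\noindent{\bf (C1)} $\sum_{l=1}^Re^{-t_l^2/2}\to0$.

\noindent{\bf (C2)} $\sum_{k=1}^K\exp\{-(\mu_k-z)_+^2/2\}\to0$ for every fixed $z>0$.

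\noindent{\bf (C3)} $\log\log\{en/(n-K)\}\le C_0(1+\min_{1\le k\le K}\mu_k)$ for some fixed $C_0>0$.
\medskip

Condition (C1) concerns only the prior. Our default choice is
\begin{equation}\label{default}
t_l^2=2\log N_l+4\log\log(eN_l)+2\eta,\qquad \eta\to\infty .
\end{equation}
Since $N_l$ takes each value at most twice, the sum in (C1) is then at most $4e^{-\eta}$.

Condition (C2) replaces the beta-min condition. It constrains one sum along the outermost band, so any individual entry may vanish. Condition (C3) is used only to prove that (C2) is necessary. It holds for every profile if $K\le(1-\epsilon)n$ for a fixed $\epsilon>0$.

\section{Main Results}\label{sec:main}

\subsection{Bandwidth Selection Consistency}

The first theorem bounds overestimation in finite samples and evaluates the total error in the limit.

\begin{theorem}\label{thm:post}
Consider priors \eqref{prior1} and \eqref{prior2}. For all $n,p\ge2$ and every positive definite $\Omega_0$ with $k_0\le R$,
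\begin{equation}\label{over}
\bbE_0\big[\pi(k>k_0\mid\bfX_n)\big]\le\sum_{l=k_0+1}^Re^{-t_l^2/2}.
\end{equation}
Suppose in addition that (C1) holds and $k_0\ge1$.
\begin{enumerate}
\item[(i)] If $t_{k_0}^4=o(M_{k_0})$, then $\bbE_0[\pi(k\ne k_0\mid\bfX_n)]=\Phi(t_{k_0}-\mu_0)+o(1)$.
\item[(ii)] If $\mu_0/t_{k_0}^2\to\infty$, then $\bbE_0[\pi(k\ne k_0\mid\bfX_n)]=o(1)$.
\end{enumerate}
\end{theorem}

With \eqref{default} and $\eta=o(\sqrt{\log N_{k_0}})$, part (i) says that the posterior is consistent if and only if $\mu_0-\sqrt{2\log N_{k_0}}\to\infty$. Part (ii) also covers bounded $n-k_0$ or $p-k_0$.

The proof of Theorem 3.1 in \cite{leelin} applies the beta-min bound to every entry within the band. Since $\sigma_j^2/d_j$ is at least the reciprocal of the condition number, that bound gives $\theta_j^2\gtrsim1/n$ for all $j>k_0$. Their restrictions on $k_0$ then give $\mu_0\gtrsim\sqrt p$. Hence part (ii), with \eqref{default} and $\eta=O(\log p)$, covers their setting.

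\begin{remark}
The gain is not due to a finer analysis alone. \cite{leelin} take $\pi(d_j)\propto d_j^{\tau n/2-1}$. With their uniform $\pi(k)$, their conditions imply $\gamma/(1+\gamma)<\tau\le0.4$, $k_0\le\tau n/2$ and $p_{k_0}\asymp p$, with $n,p\to\infty$. Their log posterior odds of $k_0$ against $k_0-1$ equal
\[
\tfrac12p_{k_0}\big\{(1-\tau)n\what\Delta_{k_0}/p_{k_0}-\log(1+1/\gamma)\big\}.
\]
If $\mu_0=o(\sqrt p)$, Lemmas \ref{lem:null} and \ref{lem:dec} give $n\what\Delta_{k_0}/p_{k_0}\le(1-\tau/2)^{-1}+o_p(1)$. Since $(1-\tau)/(1-\tau/2)<\log(1/\tau)<\log(1+1/\gamma)$, their posterior is then inconsistent.
\end{remark}

\subsection{Effective Sample Size}

The standardized signal contains $n-k_0$ rather than $n$, because least squares spends one degree of freedom on each inner band. The next result is the reason why no other method can avoid this loss uniformly.

\begin{theorem}\label{thm:red}
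For all $n\ge2$, $2\le K\le p-1$ and every signal profile,
\[
\calE_{n,p}(\delta_1,\dots,\delta_K)\ \ge\ \calE_{n-1,p-1}(\delta_2,\dots,\delta_K).
\]
\end{theorem}

The proof passes the smaller problem through a first-order autoregressive filter with large random coefficients. The filter raises the bandwidth by one. In the limit it preserves the signal and destroys exactly one observation.

\begin{corollary}\label{cor:imp}
If $1\le n\le K\le p-1$, then $\calE_{n,p}(\delta)\ge1-1/(K-n+2)\ge1/2$ for every signal profile.
\end{corollary}

Thus the range $k_0\le R$ in Theorem \ref{thm:post} cannot be enlarged, however strong the signal.

\subsection{Necessary and Sufficient Condition for Consistency}

\begin{theorem}\label{thm:iff}
Let $K\le R$. If (C2) holds, then there are $t_1,\dots,t_R$, depending only on $n$, $p$ and $\delta$, for which the posterior \eqref{post} satisfies
\[
\sup_{\Omega_0\in\calU_p(\delta)}\bbE_0\big[\pi(k\ne k_0\mid\bfX_n)\big]\to0 .
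\]
Conversely, if $\calE_{n,p}(\delta)\to0$ and (C3) holds, then (C2) holds.
\end{theorem}

In particular, for $K\le(1-\epsilon)n$, a range containing that of \cite{leelin}, a posterior of the form \eqref{post} is uniformly consistent whenever any procedure is. The profile need not be monotone or regular. For example, (C2) holds with $K=R$ whenever $\min_k\{\mu_k-\sqrt{2\log N_k}\}\to\infty$.

\subsection{Limit of the Minimax Error Probability}

We now require the average of $-\log(1-\rho_j^2)$ over the outermost band to exceed a number $\beta$.

\begin{theorem}\label{thm:sharp}
Let $1\le K\le R$, let $\delta_k=(p-k)\beta$ for $1\le k\le K$, and put
\[
N=\min(K,n-K,p-K),\qquad x=\Big(n-K-\frac12\Big)\sqrt{\frac{p-K}2}\,\beta-\sqrt{2\log N}.
\]
\begin{enumerate}
\item[(i)] If $N\to\infty$, then
\[
\calE_{n,p}(\delta)=\Phi(-x)+o(1).
\]
The maximal error over $\calU_p(\delta)$ of the posterior \eqref{post}, with \eqref{default} and $\eta=o(\sqrt{\log N})$, is also $\Phi(-x)+o(1)$. If $K\sqrt{\log N}=o(n)$, both statements remain true for the subclass of matrices with all eigenvalues in $[1/2,2]$.
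\item[(ii)] Whether or not $N$ diverges, $\calE_{n,p}(\delta)\to0$ if and only if $x\to\infty$.
\end{enumerate}
\end{theorem}

When $N\to\infty$, the minimax error therefore falls from one to zero at
\[
\beta^\star=\frac{2}{n-K}\sqrt{\frac{\log\min(K,n-K,p-K)}{p-K}},
\]
within a window of relative width $(\log N)^{-1/2}$. Apart from the requirement that $\eta$ grow slowly, the prior attaining this limit uses neither $K$ nor $\beta$. Part (ii) includes fixed $n$: all bandwidths up to $n-1$ can then be recovered if and only if $\beta\sqrt p\to\infty$.

\section{Discussion}\label{sec:disc}

Our prior on $k$ is empirical, and we do not know whether a prior that is independent of the data attains the limit in Theorem \ref{thm:sharp}. We also do not know whether (C3) can be dropped from Theorem \ref{thm:iff}. It can fail only when $K/n$ approaches one, and Theorem \ref{thm:sharp} does not need it.

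When $K$ is comparable to $n$ or larger, our lower bounds use ill-conditioned matrices. They do not determine the threshold under bounded eigenvalues in that range. Finally, the exact centering of $\what\Delta_l$ relies on normality, and other distributions would need a different calibration.

\appendix

\section*{Appendix 1: Auxiliary results}

\begin{lemma}\label{lem:null}
Let $1\le l\le R$, $m=n-l+1$, $g\sim N_m(0,I_m)$ and $U=\log\{\|g\|^2/(\|g\|^2-g_1^2)\}$. Then $\bbE U=\nu_l$. The $r$th cumulant of $n_lU$ lies in $(0,2^{r-1}(r-1)!]$ and tends to the upper endpoint as $m\to\infty$. Moreover,
\[
\log\bbE e^{sn_l(U-\nu_l)}\le s^2/(1-2s),\qquad 0\le s<1/2 .
\]
\end{lemma}

\begin{proof}
With $b=(n-l)/2$, we have $e^{-U}\sim Beta(b,1/2)$. Hence $\log\bbE e^{sU}$ equals $\log\Gamma(b-s)-\log\Gamma(b+1/2-s)$ plus a constant, which gives the mean. By the integral representation of $\psi$ and its derivatives, the $r$th cumulant of $n_lU$ is
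\[
n_l^r\int_0^\infty y^{r-1}\frac{e^{-by}-e^{-(b+1/2)y}}{1-e^{-y}}\,dy
=\int_0^\infty\frac{y^{r-1}e^{-y/2}}{2\cosh\{y/(4n_l)\}}\,dy .
\]
This gives the bound and the limit. The cumulant series converges for $s<1/2$, and its terms with $r\ge2$ sum to at most $\sum_{r\ge2}(2s)^r/(2r)\le s^2/(1-2s)$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $\max(1,k_0)\le l\le R$, $m=n-l+1$ and $Z_l=n_l(\what\Delta_l-p_l\nu_l)/\sqrt{2p_l}$. There are independent copies $U_{l+1},\dots,U_p$ of $U$ such that, with $Z_l^0=n_l\sum_j(U_j-\nu_l)/\sqrt{2p_l}$,
\[
Z_l=Z_l^0\quad\text{if }l>k_0,\qquad Z_l=Z_l^0+\mu_0H+V\quad\text{if }l=k_0 .
\]
Here $H>0$ almost surely, and
\[
\bbE_0H=1,\qquad \Var H\le 8/m,\qquad \bbE_0H^{-1/2}\le C,\qquad
\bbE_0V^2\le C\big\{\mu_0/\sqrt{p_l}+I(m\le4)\big\}.
\]
\end{lemma}

\begin{proof}
Let $\calF_j$ be generated by the first $j$ columns. For $j>l$, we have $\tilde X_j=\bfX_{j(l)}a_j^{(l)}+\sqrt{d_j}\,\varepsilon_j$ with the true parameters, where $\varepsilon_j\sim N_n(0,I_n)$ is independent of $\calF_{j-1}$. The orthogonal complement of the columns of $\bfX_{j(l-1)}$ has dimension $m$. Choose an $\calF_{j-1}$-measurable orthonormal basis of it whose first vector is parallel to the projection of $\tilde X_{j-l}$. Let $g_j$ be the coordinate vector of $\varepsilon_j$ in this basis. Then $g_j\sim N_m(0,I_m)$ is $\calF_j$-measurable and independent of $\calF_{j-1}$. With a suitable sign of the first basis vector,
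\[
n\what d_j^{(l)}=d_j(\|g_j\|^2-g_{j1}^2),\qquad n\what d_j^{(l-1)}=d_j\|g_j+\sqrt{\lambda_j}\,e_1\|^2,
\]
where $e_1$ is the first unit vector and $\lambda_j$ is $\calF_{j-1}$-measurable. If $l>k_0$, then $\lambda_j=0$. If $l=k_0$, the projection of $\tilde X_{j-l}$ has squared norm $\sigma_j^2W_j$ with $W_j\sim\chi_m^2$, so that $\lambda_j=\theta_j^2W_j$. We use only the marginal laws of the $W_j$. It follows that
\[
\what\Delta_l=\sum_{j>l}(U_j+G_j),\qquad U_j=\log\frac{\|g_j\|^2}{\|g_j\|^2-g_{j1}^2},\qquad
G_j=\log\frac{\|g_j+\sqrt{\lambda_j}e_1\|^2}{\|g_j\|^2}.
\]
This settles the case $l>k_0$.

Now let $l=k_0$, $\Delta=\Delta(\Omega_0)$ and $h(\lambda)=\bbE\log(\|g+\sqrt\lambda e_1\|^2/\|g\|^2)$. The decomposition holds with
\[
H=\frac1\Delta\sum_{j>l}h(\lambda_j),\qquad V=\frac{n_l}{\sqrt{2p_l}}\sum_{j>l}\{G_j-h(\lambda_j)\}.
\]

\emph{The term $H$.} If $g'$ is an independent copy of $g$, then $g+\theta_jg'\sim N_m(0,(1+\theta_j^2)I_m)$. Hence $\bbE_0h(\lambda_j)=\log(1+\theta_j^2)=:\alpha_j$, and $\bbE_0H=1$ by \eqref{signal}.

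The Poisson representation of the noncentral chi-square law gives $h(\lambda)=\bbE\psi(m/2+J)-\psi(m/2)$ with $J\sim Poisson(\lambda/2)$. Thus $h'(\lambda)=\bbE(m+2J)^{-1}$, so $h$ is increasing and concave with $h(0)=0$. Writing $w_j=W_j/m$ and $h_j=h(m\theta_j^2)$, we obtain
\[
\min(1,w_j)\,h_j\le h(\lambda_j)\le\max(1,w_j)\,h_j .
\]
Since $\bbE w_j=1$ and $\bbE|w_j-1|\le\sqrt{2/m}\le1$, taking expectations gives $h_j/2\le\alpha_j\le3h_j/2$. Also $|h(\lambda_j)-h_j|\le h_j|w_j-1|$, so the standard deviation of $h(\lambda_j)$ is at most $2\alpha_j\sqrt{2/m}$. Minkowski's inequality yields $\Var H\le8/m$.

Finally, $H\ge\frac23\sum_j(\alpha_j/\Delta)\min(1,w_j)$. Jensen's inequality gives $\bbE_0H^{-1/2}\le\sqrt{3/2}\,\{1+\bbE(m/\chi_m^2)^{1/2}\}$, which is bounded over $m\ge2$.

\emph{The term $V$.} Its summands are martingale differences. For a constant vector $a$, let $G=\log(\|g+a\|^2/\|g\|^2)$. Then
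\[
\|\nabla_gG\|=2\Big\|\frac{g+a}{\|g+a\|^2}-\frac g{\|g\|^2}\Big\|=\frac{2\|a\|}{\|g+a\|\,\|g\|}\le\frac2{\|g+a\|}+\frac2{\|g\|}.
\]
For $m\ge5$, we have $\bbE\|g+a\|^{-4}\le\bbE\|g\|^{-4}\le C/m^2$. The Gaussian Poincar\'e inequality $\Var G\le\bbE\|\nabla_g G\|^2$ and the Cauchy--Schwarz inequality then give $\Var G\le Cm^{-1}\min(\|a\|^2/m,1)$. Therefore
\[
\bbE_0V^2\le\frac{Cn_l^2}{mp_l}\sum_{j>l}\min(\theta_j^2,1)\le\frac{Cn_l\Delta}{p_l}\le\frac{C\mu_0}{\sqrt{p_l}}.
\]
For $m\le4$, put $Y=\|g+a\|/(1+\|a\|)$, so that $\bbE Y^2\le4$. Projecting on the direction of $a$ (any direction if $a=0$) shows that, for $0<y\le1/2$,
\[
\bbP(Y\le y)\le2y(1+\|a\|)\,\phi\{(\|a\|-1)_+/2\}\le Cy .
\]
Hence $\bbE\log^2Y\le C$ uniformly in $a$. Thus $\Var G\le C$ and $\bbE_0V^2\le C$.
\end{proof}

The lower bounds use the following matrices. For $1\le k<p$, $\theta>0$ and signs $s=(s_{k+1},\dots,s_p)$, let $\Omega_{k,\theta,s}$ be the precision matrix of the model
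\[
\tilde X_j=\varepsilon_j\quad(j\le k),\qquad \tilde X_j=s_j\theta\,\tilde X_{j-k}/\varsigma_{j-k}+\varepsilon_j\quad(j>k),
\]
where the $\varepsilon_j$ are independent $N_n(0,I_n)$ vectors and $\varsigma_j^2=1+\theta^2I(j>k)$. By induction, $\tilde X_j\sim N_n(0,\varsigma_j^2I_n)$. Columns in different residue classes modulo $k$ are independent. Hence $\Omega_{k,\theta,s}$ has bandwidth $k$ and signal $(p-k)\log(1+\theta^2)$. If $\theta<1$, its eigenvalues lie in $[(1-\theta)^2,(1+\theta)^2]$.

Let $\bar\bbP$ be the law of the data when the signs are independent and uniform. Let $\Lambda$ be its likelihood ratio with respect to the law $\bbP_I$ under $\Omega=I_p$.

\begin{lemma}\label{lem:lr}
Put $q=p-k$ and $u=n\theta^2\sqrt{q/2}$. Then $\bar\bbE\log\Lambda\le q\theta^4n(n+2)/2$. If $u\ge1$ and $u^4=o(n\wedge q)$, then $(\log\Lambda-u^2/2)/u$ converges in law to $N(0,1)$ under $\bar\bbP$.
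\end{lemma}

\begin{proof}
Let $w_j=\theta\tilde X_{j-k}/\varsigma_{j-k}$, $\omega_j=\|w_j\|$ and $\zeta_j=s_jw_j^T\varepsilon_j/\omega_j$. In the filtration generated by the pairs $(s_j,\varepsilon_j)$, the variable $\omega_j$ is predictable and $\zeta_j\sim N(0,1)$ is independent of the past. Also $\omega_j^2\sim\theta^2\chi_n^2$. Each sign enters only one conditional density, so
\[
\log\Lambda=\sum_{j>k}\big\{\log\cosh(w_j^T\tilde X_j)-\omega_j^2/2\big\}
=\sum_{j>k}\big\{\log\cosh(\omega_j\zeta_j+\omega_j^2)-\omega_j^2/2\big\}.
\]
As $\log\cosh y\le y^2/2$, the $j$th term has mean at most $\bar\bbE\omega_j^4/2$. This is the first claim.

Write the $j$th term as $\omega_j^2(\zeta_j^2-1)/2+r_j$. For all real $y$,
\[
|\log\cosh y-y^2/2|\le y^4/12,\qquad|\log\cosh y-y^2/2+y^4/12|\le Cy^6 .
\]
Denoting expectation given the past by $\bar\bbE_{j-1}$, we deduce
\[
\bar\bbE_{j-1}r_j^2\le C(\omega_j^6+\omega_j^{16}),\qquad
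|\bar\bbE_{j-1}r_j-\omega_j^4/4|\le C(\omega_j^6+\omega_j^{12}).
\]
Let $v=n\theta^2=u\sqrt{2/q}$, which tends to zero. Then $\bar\bbE(\omega_j^2-v)^2=2v^2/n$, $\bar\bbE|\omega_j^4-v^2|\le Cv^2/\sqrt n$, and $\bar\bbE\omega_j^{2i}\le Cv^i$ for $i\le8$. Since $qv^2/4=u^2/2$,
\begin{align*}
\log\Lambda-\frac{u^2}2-\frac u{\sqrt{2q}}\sum_j(\zeta_j^2-1)
={}&\frac12\sum_j(\omega_j^2-v)(\zeta_j^2-1)+\sum_j(r_j-\bar\bbE_{j-1}r_j)\\
&+\sum_j\Big(\bar\bbE_{j-1}r_j-\frac{v^2}4\Big).
\end{align*}
The first two sums on the right have orthogonal terms. The $L^1$ norm of the right side is thus at most
\[
C\big(v\sqrt{q/n}+\sqrt{qv^3}+qv^2/\sqrt n+qv^3\big)\le Cu\big(u/\sqrt n+\sqrt v+u^2/\sqrt q\big)=o(u).
\]
The central limit theorem for the independent variables $\zeta_j^2$ finishes the proof.
\end{proof}

The last lemma uses Theorem \ref{thm:red}, whose proof does not depend on any of the lemmas.

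\begin{lemma}\label{lem:block}
Let $\delta$ be a signal profile with $K\le R$.
\begin{enumerate}
\item[(a)] If $\min_{1\le k\le K}\mu_k$ is bounded, then $\calE_{n,p}(\delta)$ is bounded away from zero.
\item[(b)] Let $S\subset\{1,\dots,K\}$ be nonempty, let $L$ be an integer with $0\le L<\min S$, and let $u\ge1$ satisfy $u^4=o(\min_{k\in S}M_k)$. Suppose that $\mu_k\le un_k/(n-L)-\epsilon$ for all $k\in S$ and a fixed $\epsilon>0$. Then, for every fixed $z\in\bbR$,
\[
\calE_{n,p}(\delta)\ge\Phi(-z)-|S|^{-1}e^{(u-z)^2/2}-o(1).
\]
If $L=0$, this also holds for the subclass with eigenvalues in $[1/2,2]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0\le L<K$, applying Theorem \ref{thm:red} $L$ times gives
\[
\calE_{n,p}(\delta)\ge\calE_{n-L,p-L}(\delta_{L+1},\dots,\delta_K).
\]
We work in this smaller problem, in which band $k-L$ has $p_k$ entries.

(a) Let $\mu_k\le c$ for a fixed $c$, and take $L=k-1$. Define $\theta$ by $\log(1+\theta^2)=(c+1)\sqrt{2/p_k}/n_k$. The identity and all $\Omega_{1,\theta,s}$ then belong to the class. Since $n_k\ge1/2$ and $n-L\le4n_k$, we have $\theta^2=O\{(n-L)^{-1}p_k^{-1/2}\}$. By Lemma \ref{lem:lr}, the divergence $\bar\bbE\log\Lambda$ is bounded. The two error probabilities of any test between $\bar\bbP$ and $\bbP_I$ sum to at least $\frac12\exp(-\bar\bbE\log\Lambda)$ \citep[Lemma 2.6]{tsybakov}, which proves (a).

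(b) For $k\in S$, let $\vartheta_k^2=u\sqrt{2/p_k}/(n-L)$. Then $u\vartheta_k^2\to0$ uniformly over $S$, so eventually
\[
n_k\sqrt{p_k/2}\,\log(1+\vartheta_k^2)\ge\frac{un_k}{n-L}\Big(1-\frac{\vartheta_k^2}2\Big)>\mu_k .
\]
Thus all $\Omega_{k-L,\vartheta_k,s}$ belong to the class, and their eigenvalues tend to one. Let $\bar\bbP_k$ and $\Lambda_k$ be the corresponding mixture and likelihood ratio. Any rule satisfies
\[
\bar\bbP_k(\what k=k-L)\le\bar\bbP_k(\log\Lambda_k>u^2/2-zu)+e^{u^2/2-zu}\,\bbP_I(\what k=k-L).
\]
Lemma \ref{lem:lr} applies to every sequence $k\in S$, so the first term is $\Phi(z)+o(1)$ uniformly over $S$. Average over $S$, and use $\sum_k\bbP_I(\what k=k-L)\le1$ and $u^2/2-zu\le(u-z)^2/2$.
\end{proof}

\section*{Appendix 2: Proofs}

\begin{proof}[Proof of Theorem \ref{thm:post}]
By \eqref{post}, $\pi(k>k_0\mid\bfX_n)\le\sum_{l>k_0}B_l/(1+B_l)$. For $l>k_0$, let $s=t_l/(\sqrt{2p_l}+2t_l)<1/2$. Since $2sn_l/n\in(0,1)$, we have $B_l/(1+B_l)\le B_l^{2sn_l/n}$. Lemmas \ref{lem:null} and \ref{lem:dec} give
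\[
\bbE_0\frac{B_l}{1+B_l}\le\bbE_0e^{sn_l(\what\Delta_l-c_l)}
\le\exp\Big\{\frac{p_ls^2}{1-2s}-s\big(t_l\sqrt{2p_l}+t_l^2\big)\Big\}=e^{-t_l^2/2}.
\]
This proves \eqref{over}.

Now assume (C1) and $k_0\ge1$. Write $B,Z,Z^0,t,M$ for the quantities with index $k_0$, and put $q=p_{k_0}$. By \eqref{post},
\[
0\le\pi(k\ne k_0\mid\bfX_n)-(1+B)^{-1}\le\pi(k>k_0\mid\bfX_n),
\]
so it suffices to evaluate $\bbE_0(1+B)^{-1}$. By Lemma \ref{lem:dec},
\begin{equation}\label{odds}
\log B=\kappa\Big(Z^0+\mu_0H+V-t-\frac{t^2}{\sqrt{2q}}\Big),\qquad\kappa=\frac{n\sqrt{2q}}{2n_{k_0}}\ge\sqrt{q/2}.
\end{equation}
Here $Z^0$ has mean zero and variance at most one, and $t\to\infty$ by (C1).

(i) We have $M\to\infty$, $\kappa\to\infty$ and $t^2/\sqrt q\to0$. By passing to subsequences, we may assume that either $\mu_0\le M^{1/4}$ throughout or $\mu_0>M^{1/4}$ throughout.

In the first case, Lemma \ref{lem:dec} gives $\mu_0(H-1)+V=o_p(1)$, so $\log B=\kappa\{Z^0+\mu_0-t+o_p(1)\}$. By Lemma \ref{lem:null}, the variables $n_{k_0}U_j$ have variance tending to $2$ and bounded fourth moments. Lyapunov's theorem shows that the distribution function of $Z^0$ converges uniformly to $\Phi$. Hence $\bbE_0(1+B)^{-1}=\Phi(t-\mu_0)+o(1)$.

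In the second case, $t/\mu_0\to0$ and $\log B=\kappa\mu_0\{1+o_p(1)\}$. Both $\bbE_0(1+B)^{-1}$ and $\Phi(t-\mu_0)$ then tend to zero.

(ii) By \eqref{odds} and Lemma \ref{lem:dec}, $\log B=\kappa\mu_0\{H+o_p(1)\}$. Since $\bbE_0H^{-1/2}\le C$, the variable $H$ is bounded away from zero in probability. Therefore $B\to\infty$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:red}]
In this proof $n$, $p$ and $\delta$ are fixed, and limits are taken as $T\to\infty$. Fix $\Gamma\in\calU_{p-1}(\delta_2,\dots,\delta_K)$, with rows and columns indexed by $2,\dots,p$. Let $(Y_2,\dots,Y_p)\sim N(0,\Gamma^{-1})$ be independent of $\xi_1\sim N(0,1)$. For $b=(b_2,\dots,b_p)$ with nonzero coordinates, define
\[
\xi_j=Tb_j\xi_{j-1}+Y_j,\qquad j=2,\dots,p,
\]
and let $\Omega_{T,b}$ be the precision matrix of $(\xi_1,\dots,\xi_p)$.

\emph{Step 1: bandwidth and signal.} Let $k=k(\Gamma)$. The quadratic form of $\Omega_{T,b}$ is $x_1^2$ plus that of $\Gamma$ evaluated at $(x_j-Tb_jx_{j-1})_{j\ge2}$. The $(i,j)$ entry therefore vanishes for $j-i>k+1$ and equals $-Tb_{i+1}\Gamma_{i+1,j}$ for $j-i=k+1$. Hence $k(\Omega_{T,b})=k+1$.

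For $1\le l<j$, the variables $\xi_{j-l},\dots,\xi_{j-1}$ span the same space as $\xi_{j-l},Y_{j-l+1},\dots,Y_{j-1}$, and this space contains $\xi_j-Y_j$. Moreover, $\xi_i/(T^{i-1}b_2\cdots b_i)\to\xi_1$ in $L^2$, and $\xi_1$ is independent of $Y$. Conditional variances are continuous at nonsingular covariance matrices, so
\[
\Var(\xi_j\mid\xi_{j-l},\dots,\xi_{j-1})\to\Var(Y_j\mid Y_{j-l+1},\dots,Y_{j-1}).
\]
By \eqref{signal}, $\Delta(\Omega_{T,b})\to\Delta(\Gamma)>\delta_{k+1}$ if $k\ge1$. If $k=0$, then $\Delta(\Omega_{T,b})\to\infty$, because $\Var\xi_j\to\infty$ for $j\ge2$. Consequently, for $b\sim N_{p-1}(0,I_{p-1})$,
\begin{equation}\label{inclass}
\bbP\{\Omega_{T,b}\in\calU_p(\delta_1,\dots,\delta_K)\}\to1 .
\end{equation}

\emph{Step 2: loss of one observation.} Draw $b$ as above, and then a sample of size $n$ with precision matrix $\Omega_{T,b}$. Denote its columns by $x_1,\dots,x_p\in\bbR^n$. Let $f_n$ be the density of a sample of size $n$ from $N(0,\Gamma^{-1})$, regarded as a function of its columns, and let $\phi_n$ be the $N_n(0,I_n)$ density. The marginal density of the data is
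\[
\phi_n(x_1)\int f_n\big((x_j-Tb_jx_{j-1})_{j\ge2}\big)\prod_{j=2}^p\phi(b_j)\,db .
\]

For $x\ne0$, let the columns of $Q(x)\in\bbR^{n\times(n-1)}$ be an orthonormal basis of $x^\perp$, chosen measurably. When the last coordinate of $x$ is nonzero, we obtain it by applying the Gram--Schmidt process to $x,e_1,\dots,e_{n-1}$ and dropping the first vector. On that set, $Q$ is continuous and $Q(cx)=Q(x)$ for $c\ne0$. Introduce coordinates $(x_1,v,z)$, with $v_j\in\bbR$ and $z_j\in\bbR^{n-1}$, through
\begin{equation}\label{coord}
x_j=Tv_jx_{j-1}+Q(x_{j-1})z_j,\qquad j=2,\dots,p .
\end{equation}
This defines a map $\Psi_T(x_1,v,z)=(x_1,\dots,x_p)$ that does not involve $\Gamma$. For given $x_{j-1}\ne0$, the map $(v_j,z_j)\mapsto x_j$ is a linear bijection with Jacobian $T\|x_{j-1}\|$.

Let $u_j=\pm x_j/\|x_j\|$, with the sign chosen so that $u_j^Tx_1\ge0$. In the integral, replace $b_j$ by the variable $y_j$ defined by $T(v_j-b_j)x_{j-1}=y_ju_{j-1}$. The two Jacobians cancel, and the density of $(x_1,v,z)$ is
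\[
F_T=\phi_n(x_1)\int f_n\big((Q(x_{j-1})z_j+y_ju_{j-1})_{j\ge2}\big)\prod_{j=2}^p\phi\Big(v_j\mp\frac{y_j}{T\|x_{j-1}\|}\Big)\,dy .
\]
For almost every $(x_1,v,z)$, \eqref{coord} gives $x_j/(T^{j-1}v_2\cdots v_j)\to x_1$. Thus $Q(x_j)\to Q(x_1)$, $u_j\to u_1$ and $T\|x_j\|\to\infty$. By Fatou's lemma,
\begin{align*}
\liminf_TF_T&\ge\phi_n(x_1)\prod_j\phi(v_j)\int f_n\big((Q(x_1)z_j+y_ju_1)_{j\ge2}\big)\,dy\\
&=\phi_n(x_1)\prod_j\phi(v_j)\,f_{n-1}(z)=:F .
\end{align*}
The equality holds because $[Q(x_1),u_1]$ is orthogonal and $f_n$ is invariant under left multiplication by orthogonal matrices. Since $F_T$ and $F$ are probability densities, dominated convergence gives $\int|F_T-F|=2\int(F-F_T)_+\to0$.

\emph{Step 3: transfer of a rule.} Let $\what k$ have maximal error probability $\alpha$ in the larger problem. Given data $z$ from the smaller problem, draw independent standard normal vectors $x_1$ and $v$, and report $\what k(\Psi_T(x_1,v,z))-1$. Replace any value outside $\{0,\dots,K-1\}$ by $0$. By Step 2 and \eqref{inclass}, this rule has error probability at most $\alpha+o(1)$ at each fixed $\Gamma$.

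A randomized rule is a finite vector of $[0,1]$-valued functions of $z$ with sum one. Along some sequence $T\to\infty$, these functions converge in the weak-$*$ topology of $L^\infty$, and the limit is again a rule. Its error probability is at most $\alpha$ at every $\Gamma$, because each $f_{n-1}$ is integrable. Taking the infimum over $\what k$ completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:imp}]
After $n-1$ applications of Theorem \ref{thm:red}, there is one observation and the possible bandwidths are $0,\dots,K-n+1$. Fix one member of the class for each bandwidth. Multiply the $j$th variable by $s_je^{Tb_j}$, where the $s_j$ are uniform signs and the $b_j$ are standard normal, all independent. This rescaling changes neither the bandwidth nor the signal.

Given the original observation $(\xi_j)$, the new signs are uniform and the new log absolute values are independent $N(\log|\xi_j|,T^2)$ variables. The total variation distance between $N(c,T^2)$ and $N(0,T^2)$ tends to zero as $T\to\infty$, for every $c$. By dominated convergence, the distances among the $K-n+2$ mixtures tend to zero. The success probabilities of any rule under these mixtures therefore sum to at most $1+o(1)$.
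\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
\emph{Sufficiency.} By a diagonal argument, (C2) remains true with $z$ replaced by some sequence $\bar z\to\infty$. In particular, $\min_k\mu_k-\bar z\to\infty$. Put $\mu_l=\infty$ for $l>K$ and
\[
t_l=\min\big\{\mu_l-\bar z,\ 2\sqrt{\log M_l}+\bar z^{1/4}\big\},
\]
which is eventually positive. The $M_l$ are distinct positive integers, so
\[
\sum_le^{-t_l^2/2}\le o(1)+e^{-\sqrt{\bar z}/2}\sum_{i\ge1}i^{-2}\to0 .
\]
Thus (C1) holds.

Take any sequence $\Omega_0\in\calU_p(\delta)$. Passing to subsequences leaves three cases. If $k_0=0$, use \eqref{over}. If $k_0\ge1$ and $\sqrt{\log M_{k_0}}\ge\bar z^{1/4}$, then $M_{k_0}\to\infty$ and $t_{k_0}\le3\sqrt{\log M_{k_0}}$, and Theorem \ref{thm:post}(i) bounds the error by $\Phi(-\bar z)+o(1)$. In the remaining case $t_{k_0}\le3\bar z^{1/4}$ and $\mu_0>\bar z$, so Theorem \ref{thm:post}(ii) applies.

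\emph{Necessity.} Let $\calE_{n,p}(\delta)\to0$. Lemma \ref{lem:block}(a), applied along subsequences, gives $\min_k\mu_k\to\infty$. Suppose that, for some fixed $z>0$, the sum in (C2) is at least $c>0$ along a subsequence. The terms with $\mu_k\ge z+2\sqrt{\log M_k}$ are bounded by $M_k^{-2}$ and tend to zero uniformly, so their total is $o(1)$. The other indices therefore contribute at least $c/2$ eventually.

Partition these other indices according to the two integers $u=\lceil\mu_k\rceil$ and $\lfloor u\log(n-k+1)\rfloor$. With $\ell=\log\{en/(n-K)\}$, each value of $u$ gives at most $2u\ell$ groups. Each index in such a group contributes at most $e^{-(u-1-z)^2/2}$. Since $\sum_uu^{-2}<2$, some group $S$, with its value $u$, satisfies
\begin{equation}\label{group}
|S|\ge\frac{c}{8u^3\ell}\,e^{(u-1-z)^2/2}.
\end{equation}
Here $u\to\infty$, and $u\le z+1+2\sqrt{\log M_k}$ on $S$. Hence $u^4=o(\min_{k\in S}M_k)$.

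Put $L=\min S-1$. For $k\in S$, we have $(n-k+1)/(n-L)\ge e^{-1/u}$, so
\[
\frac{(u+2)n_k}{n-L}\ge(u+2)\Big(1-\frac1u-\frac3{2M_k}\Big)=u+1-o(1)\ge\mu_k+\frac12 .
\]
Apply Lemma \ref{lem:block}(b) with $u+2$ in place of $u$ and $z'=z+C_0+4$ in place of $z$. By (C3), $\ell\le e^{C_0(1+u)}$. Together with \eqref{group}, this gives
\[
|S|^{-1}e^{(u+2-z')^2/2}=O\big(u^3e^{C_0u}e^{-(C_0+1)u}\big)\to0 .
\]
Hence $\calE_{n,p}(\delta)\ge\Phi(-z')-o(1)$ along the subsequence, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Here $\mu_k=n_k\sqrt{p_k/2}\,\beta$, $N=N_K$ and $x=\mu_K-\sqrt{2\log N}$. For $1\le k\le K$ and $r_k=M_k/M_K\ge1$,
\begin{equation}\label{mono}
N_k\le r_kN,\qquad\mu_k\ge\sqrt{r_k}\,\mu_K .
\end{equation}
The second inequality holds because $n_k/n_K\ge r_k$ if $n\le p$, and $p_k/p_K=r_k$ otherwise.

(i) By passing to subsequences, assume that $x\to x_\infty\in[-\infty,\infty]$.

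\emph{Upper bound.} There is nothing to prove if $x_\infty=-\infty$. Otherwise $\mu_K\to\infty$. By \eqref{default} and \eqref{mono}, uniformly over $1\le k\le K$,
\[
t_k\le\sqrt{2\log(r_kN)}+o(1)\le\sqrt{2\log N}+\frac{\log r_k}{\sqrt{2\log N}}+o(1),\qquad
\mu_k\ge\mu_K+\frac{\mu_K}2\log r_k .
\]
Hence $\mu_k-t_k\ge x-o(1)$. Also $M_k\ge N\to\infty$ and $t_k^2=O(\log M_k)$. For any sequence $\Omega_0\in\calU_p(\delta)$, Theorem \ref{thm:post}(i), or \eqref{over} when $k_0=0$, now bounds the posterior error by $\Phi(-x)+o(1)$.

\emph{Lower bound.} There is nothing to prove if $x_\infty=\infty$. Otherwise fix a real number $y>x_\infty$ and $\epsilon>0$. Let
\[
J=\lfloor N/\log N\rfloor,\qquad S=\{K-J+1,\dots,K\},\qquad L=K-J .
\]
Uniformly over $S$, both $\mu_k/\mu_K$ (read as $1$ if $\beta=0$) and $n_k/(n-L)$ equal $1+O(1/\log N)$. Lemma \ref{lem:block}(b) therefore applies with $u=\sqrt{2\log N}+y+2\epsilon$. For $z=y+3\epsilon$,
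\[
J^{-1}e^{(u-z)^2/2}=O\big(e^{-\epsilon\sqrt{2\log N}}\log N\big)\to0,
\]
so $\calE_{n,p}(\delta)\ge\Phi(-y-3\epsilon)-o(1)$. Let $\epsilon\downarrow0$ and $y\downarrow x_\infty$.

If $K\sqrt{\log N}=o(n)$, then $un_k/n=u-o(1)$ on $S$. The same argument then works with $L=0$, which gives the lower bound for eigenvalues in $[1/2,2]$. The upper bound passes to subclasses.

(ii) By (i), it remains to treat subsequences on which $K$ or $M_K$ is bounded. There, $x\to\infty$ is equivalent to $\mu_K\to\infty$. This is necessary by Lemma \ref{lem:block}(a). If it holds, then by \eqref{mono} the sum in (C2) is eventually at most $\sum_{k\le K}\exp\{-\mu_K^2M_k/(4M_K)\}$. This tends to zero when $K$ or $M_K$ is bounded, and the sufficiency part of Theorem \ref{thm:iff} completes the proof.
\end{proof}

\end{document}
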